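# STRONG CONVERGENCE OF KM-TYPE METHODS WITHOUT SMOOTHNESS: PRESCRIBED VERSUS ADAPTIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for a non-expansive self-mapping $T$ of a bounded closed convex set in which each new point is a convex combination of the starting point and earlier values of $T$. Suppose that the coefficients are prescribed in advance and that the iteration always converges strongly to a fixed point in Hilbert space. We prove that in every non-smooth Banach space it then diverges for some non-expansive self-mapping of a triangle. Hence there is a uniformly convex renorming of $\ell^2$ in which no such iteration always converges strongly to a fixed point. Coefficients chosen by comparing computed distances remove this obstruction. A KM method with an adaptive delay converges strongly in every uniformly convex Banach space, and a search method converges strongly in every Banach space with the fixed point property.

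*Mathematics Subject Classification*: 47H09, 47J25, 46B20.

*Key words and phrases*: KM method, Halpern method, Strong convergence, Smooth norm, Fixed point property, Variational inequality.

## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set and $T:C\to C$ a non-expansive mapping. The basic method for solving $x=Tx$ is the Krasnoselskii–Mann (KM) iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n .$$
Genel and Lindenstrauss [2] showed that it need not converge strongly, even in Hilbert space. Counterexamples have since been found for alternating projections [3, 4], for Cesàro means of firmly non-expansive iterates [5] and for FISTA [6].

Yao, Liou and Yang [1] asked how the KM method should be changed in order to obtain strong convergence. In Hilbert space they coupled it with a damped step of extra-gradient type, and obtained the minimum norm common solution of a variational inequality and a fixed point problem. When the variational inequality is trivial and $0\in C$, their method reads
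$$x_{n+1}=\beta x_n+(1-\beta)T\big((1-\alpha_n)x_n\big),\qquad \alpha_n\to0,\quad \sum_n\alpha_n=\infty. \tag{1.1}$$
A vanishing pull towards a fixed anchor also drives Halpern's method [7] and the Tikhonov–Mann method [8]. Since the work of Reich [9], such methods have been extended to many Banach spaces; see, for example, [10, 11]. The standard extensions assume some smoothness of the norm. Is this a defect of the particular methods, which a better arrangement of steps and parameters would cure, or is it unavoidable?

To make the question precise, we use the general form of the Mann iteration (compare [12]):
$$x_n=\pi_{n0}\,x_0+\sum_{j=1}^{n-1}\pi_{nj}\,Tx_j,\qquad \pi_{nj}\ge0,\quad \sum_{j=0}^{n-1}\pi_{nj}=1,\quad n\ge1. \tag{1.2}$$
A *prescribed scheme* is an array $(\pi_{nj})$ together with an infinite set $N$ of positive integers, both independent of $T$ and $x_0$. The points $x_n$, $n\in N$, are its *outputs*, and nothing is required of the other points. The scheme *converges on $X$* if its outputs converge strongly to a fixed point of $T$ for every bounded closed convex $C\subset X$, every non-expansive $T:C\to C$ and every $x_0\in C$.

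This class contains the KM, Ishikawa and Halpern methods, method (1.1) and ergodic averages. It also contains all their combinations with inner loops and scheduled restarts. If a method has a separate anchor, we take it to be the starting point.

In this paper we prove the following.

* A prescribed scheme that converges on $\ell^2$ fails in **every** non-smooth Banach space (Theorem 3.1). In particular, no prescribed scheme converges on a certain uniformly convex renorming of $\ell^2$ (Corollary 3.5).
* A KM step $x_{n+1}=\frac12(x_{m}+Tx_n)$, with $m\le n$ selected by a distance test, converges strongly in every uniformly convex Banach space whenever $T$ has a fixed point (Theorem 3.6).
* One adaptive method of the form (1.2) converges strongly to a fixed point whenever every nonempty closed convex $T$-invariant subset of $C$ contains a fixed point. No method of the form (1.2) can succeed from every starting point under a weaker hypothesis (Theorem 3.7).

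The failure of one particular anchored method in a non-smooth finite-dimensional space is elementary, and we claim no novelty for it; compare [13]. The point of Theorem 3.1 is that it covers all schemes at once. Its proof uses a Markov chain attached to the coefficients, a device related to the probabilistic analysis of the KM method in [14]. We distinguish whether or not the end of this chain can be announced in advance, in analogy with accessible and totally inaccessible stopping times [15]. In the first case we use cones spanned by a weakly null curve, an idea due to Hundal [3]. In the second case we use a corner of the unit ball.

Strongly convergent adaptive methods are known in Hilbert space [16, 17]. The method of Matsushita and Takahashi [18] works in uniformly convex smooth spaces, but it projects onto convex hulls of sets of approximate fixed points. Our two methods use only values of $T$, midpoints and distances. The hereditary fixed point hypothesis of Theorem 3.7 goes back to Bruck [19], and the stabilization arguments in Theorems 3.6 and 3.7 are of the finite injury type familiar from recursion theory.

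## 2. Preliminaries

A mapping $T:C\to C$ is *non-expansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is *quasi-non-expansive* if $Fix(T)\ne\emptyset$ and this inequality holds whenever $y\in Fix(T)$.

The space $X$ is *smooth* if each unit vector $e$ has exactly one norm-one functional $f$ with $f(e)=1$. It is *uniformly convex* if its modulus
$$\delta_X(\epsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\Big\}$$
is positive on $(0,2]$. It has the *fixed point property* if every non-expansive self-mapping of a nonempty bounded closed convex subset has a fixed point. In Hilbert space, $P_K$ denotes the metric projection onto a closed convex set $K$.

The first two lemmas are quoted. The other two supply the geometry for our counterexamples.

**Lemma 2.1.** ([10, 11]). *Let $X$ be uniformly smooth and let $T:C\to C$ be non-expansive with $Fix(T)\neq\emptyset$. Then $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ converges strongly to a fixed point of $T$.*

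**Lemma 2.2.** *Every uniformly convex Banach space, and more generally every reflexive space with normal structure, has the fixed point property* [20]. *According to the recent preprint* [21], *so does every reflexive Banach space.*

**Lemma 2.3.** *In $\ell^2$ there are closed convex cones $K_0\supset K_1\supset\cdots$, unit vectors $w_k\in K_k$ with $w_k\rightharpoonup0$, and numbers $c_k\in[\frac25,1]$ with $c_0=1$, with the following property. The functionals $\varphi_k=\langle\cdot,w_k\rangle/c_k$ satisfy, for all $x\in K_0$,*

(a) $\varphi_k(x)\ge0$;

(b) $\varphi_k(P_{K_i}x)\ge\varphi_k(x)$ *for* $i\le k$;

(c) $\varphi_{k+1}(x)\ge\varphi_k(x)-5\operatorname{dist}(x,K_k)$.

*Proof.* Put $w(t)=e^{-t^2/2}\big(t^m/\sqrt{m!}\big)_{m\ge0}$. Then $\langle w(s),w(t)\rangle=e^{-(s-t)^2/2}$, and $w(t)\rightharpoonup0$ as $t\to\infty$. Define
$$t_k=\sum_{i=1}^k\frac1i,\qquad w_k=w(t_k),\qquad c_k=\exp\Big(-\frac12\sum_{i=1}^k\frac1{i^2}\Big)\ge e^{-\pi^2/12}>\frac25 .$$
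Let $K_k$ be the closed convex cone generated by $\{w_i:i\ge k\}$.

All inner products $\langle w_i,w_k\rangle$ are positive, which gives (a). For $i\le k$ we have $P_{K_i}x+w_k\in K_i$. Hence $\langle x-P_{K_i}x,w_k\rangle\le0$, which is (b).

For $i\ge k$, a direct computation gives
$$\varphi_{k+1}(w_i)=e^{(t_i-t_k)/(k+1)}\varphi_k(w_i)\ge\varphi_k(w_i).$$
So $\varphi_{k+1}-\varphi_k$ is nonnegative on $K_k$. Its norm is at most $5$, and (c) follows. ∎

**Lemma 2.4.** *Let $X$ be non-smooth. There are linearly independent $e,v\in X$ such that, writing $(s,y)$ for $se+yv$, each mapping*
$$R_{a,i}(s,y)=\big(s+i(y-a)_+,\ y-(y-a)_+\big),\qquad a\ge0,\quad i\in\{0,1\},$$
*is a non-expansive self-mapping of the triangle $\Delta=\{(s,y):s\ge0,\ y\ge0,\ s+y\le1\}$.*

*Proof.* Choose a unit vector $e$ and distinct norm-one functionals $f_0,f_1$ with $f_0(e)=f_1(e)=1$. Since $f_0$ and $f_1$ are linearly independent, there is $v$ with $f_0(v)=0$ and $f_1(v)=1$. Thus $f_i(s,y)=s+iy$.

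On the half-plane $y\le a$, the mapping $R_{a,i}$ is the identity. On the half-plane $y\ge a$ it equals $x\mapsto av+f_i(x-av)e$, whose linear part has norm one. Splitting a segment where it crosses the line $y=a$ shows that $R_{a,i}$ is non-expansive. Finally, $R_{a,i}$ keeps $s$ and $y$ nonnegative and does not increase $s+y$. ∎

## 3. Main Results

We begin with the obstruction.

**Theorem 3.1.** *Suppose that a prescribed scheme converges on $\ell^2$. Then every non-smooth Banach space contains a triangle $\Delta$, with a non-expansive mapping $T:\Delta\to\Delta$ and a vertex $x_0$, for which the outputs of the scheme do not converge.*

The proof is organized into three facts and three conclusions. Until it is finished, we fix a prescribed scheme that converges on $\ell^2$.

Consider the Markov chain that moves from $n\ge1$ to $j\in\{0,\dots,n-1\}$ with probability $\pi_{nj}$. Started at $n$, it visits positive states $n=Z_0>Z_1>\dots>Z_L$ and then stops at $0$. In particular $L<n$. We write $\mathbb P_n$ and $\mathbb E_n$ for its law and expectation.

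For a set $B$ of positive states, let $\sigma_B$ be the first $t\in\{0,\dots,L\}$ with $Z_t\in B$, and let $\sigma_B=\infty$ if there is none. For $0<\kappa\le1$, with the convention $0^0=1$, put
$$H_n(B)=\mathbb P_n(\sigma_B<\infty),\qquad \Pi f(n)=\sum_{j=1}^{n-1}\pi_{nj}f(j),\qquad Y_\kappa(n)=\mathbb E_n(1-\kappa)^L .$$
The function $Y_\kappa$ takes values in $[0,1]$, increases as $\kappa$ decreases, and satisfies
$$Y_\kappa(n)=\pi_{n0}+(1-\kappa)\Pi Y_\kappa(n). \tag{3.1}$$

**Fact 1.** By (3.1), $Y_\kappa(n)$ is the $n$-th point of the scheme for $T=(1-\kappa)I$ on $[0,1]$ with $x_0=1$. Hence $Y_\kappa(n)\to0$ along $N$. It follows that $\mathbb P_n(L<M)\le2^MY_{1/2}(n)\to0$ along $N$ for each $M$.

**Fact 2.** Let $d:C\to[0,\infty)$ be convex, with $d(x_0)\le1$ and $d(Tx)\le(1-\kappa)d(x)$ on $C$. Then $d(x_n)\le Y_\kappa(n)$ for all $n\ge1$. This follows from (1.2) and (3.1) by induction.

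**Fact 3.** By the Markov property,
$$\mathbb E_n\sum_{t=0}^LY_\kappa(Z_t)=\mathbb E_n\sum_{t=0}^L(1-\kappa)^{L-t}\le\frac1\kappa .$$

Fix a free ultrafilter on $N$, and let $\operatorname{Lim}$ denote the limit along it. Finitely many strict inequalities that hold for such limits hold simultaneously for infinitely many $n\in N$. Define
$$B(\delta,\kappa,\kappa')=\{j\ge1:\ Y_{\kappa'}(j)-7Y_\kappa(j)\ge\delta\}.$$
This set grows as $\kappa'$ decreases. Exactly one of the following statements holds.

**(I)** There is $\delta>0$ such that for every $\kappa\in(0,1]$ some $\kappa'\in(0,\kappa)$ satisfies $\operatorname{Lim}H_n(B(\delta,\kappa,\kappa'))>\delta$.

**(II)** For every $\delta>0$ there is $\kappa\in(0,1]$ such that $\operatorname{Lim}H_n(B(\delta,\kappa,\kappa'))\le\delta$ for all $\kappa'\in(0,\kappa)$.

Informally, (I) says that with a fixed positive probability the end of the chain is announced arbitrarily long, but a bounded time, in advance. The KM method with constant $\beta\in(0,1)$ behaves in this way. Halpern's method satisfies (II).

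In each case we shall construct numbers $1=\kappa_0>\kappa_1>\cdots$ tending to $0$. We then write $Y_k=Y_{\kappa_k}$ and $\varepsilon_k=\kappa_k-\kappa_{k+1}$, so that $\sum_{i\ge k}\varepsilon_i=\kappa_k$.

**Conclusion 3.2.** *Let $\kappa\in(0,1]$, $\eta>0$ and $M'\ge0$. There are an integer $M>M'$ and a number $\bar\kappa\in(0,\kappa)$ such that, whenever $0<\kappa''<\kappa'\le\bar\kappa$,*
$$\operatorname{Lim}\mathbb P_n\Big(L\ge M,\ \ Y_\kappa(Z_{L-M})\le\eta,\ \ (Y_{\kappa''}-Y_{\kappa'})(Z_{L-M})\le\eta\Big)\ge1-\eta .$$

*Proof.* Put $g(M,\lambda)=\operatorname{Lim}\mathbb E_n[Y_\lambda(Z_{L-M});\,L\ge M]$. By Fact 3, $\sum_Mg(M,\kappa)\le1/\kappa$. So we can choose $M>M'$ with $g(M,\kappa)\le\eta^2/2$.

The function $g(M,\cdot)$ is monotone and bounded, so it has a limit at $0$. Choose $\bar\kappa\in(0,\kappa)$ such that $g(M,\kappa'')-g(M,\kappa')\le\eta^2/2$ whenever $0<\kappa''<\kappa'\le\bar\kappa$.

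By Markov's inequality, each of the two bounds involving $\eta$ fails with limiting probability at most $\eta/2$. By Fact 1, the event $L<M$ has limiting probability zero. ∎

**Conclusion 3.3.** *Statement* (I) *is false.*

*Proof.* Suppose that (I) holds with some $\delta$. We construct a problem in $\ell^2$ on which the outputs do not converge strongly.

*Step 1. Choice of scales.* Put $\eta_k=2^{-k}\delta^2/32$ for $k\ge0$, so that $\sum_k\eta_k=\delta^2/16$. We choose $\kappa_k$ and increasing integers $M_k,n_k$ recursively, starting from $\kappa_0=1$ and $M_{-1}=n_{-1}=0$. As soon as the parameters involved are available, we define
$$S_k=\{j:\ Y_k(j)\le\eta_k,\ \ Y_{k+2}(j)-Y_{k+1}(j)\le\eta_k\},\qquad B_k=B(\delta,\kappa_k,\kappa_{k+1}),$$
and the event
$$G_k=\{L\ge M_{k-1}\ \text{ and }\ Z_{L-M_i}\in S_i\ \text{ for all }0\le i<k\}.$$

Suppose that $\kappa_k$, $M_{k-1}$ and $n_{k-1}$ are known. Apply Conclusion 3.2 to $(\kappa_k,\eta_k,M_{k-1})$ to obtain $M_k$ and $\bar\kappa_k$. By (I), we can choose $\kappa_{k+1}\le\min\{\bar\kappa_k,\kappa_k/2\}$ so small that
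$$(1-\kappa_{k+1})^{M_k}\ge\tfrac12,\qquad(1-\kappa_{k+1})^{n_{k-1}}\ge\tfrac12,\qquad \operatorname{Lim}H_n(B_k)>\delta. \tag{3.2}$$
The sets $S_0,\dots,S_{k-1}$ are now determined. Conclusion 3.2 gives $\operatorname{Lim}\mathbb P_n(G_k^c)\le\sum_{i<k}\eta_i<\delta^2/16$. We may therefore choose $n_k\in N$ with $n_k>n_{k-1}$ and
$$H_{n_k}(B_k)>\delta,\qquad \mathbb P_{n_k}(G_k^c)<\delta^2/16. \tag{3.3}$$

*Step 2. The mapping.* With the notation of Lemma 2.3, let
$$C=\{x\in K_0:\|x\|\le1\},\qquad T=\sum_{k\ge0}\varepsilon_kP_{K_k},\qquad x_0=w_0 .$$
Then $T$ is a non-expansive self-mapping of $C$.

For $i<k$, the projection $P_{K_i}$ fixes $K_k$ pointwise, so it does not increase the distance to $K_k$. For $i\ge k$, it takes values in $K_k$. By convexity,
$$\operatorname{dist}(Tx,K_k)\le(1-\kappa_k)\operatorname{dist}(x,K_k).$$
Fact 2 now gives $\operatorname{dist}(x_j,K_k)\le Y_k(j)$. Also, by parts (a) and (b) of Lemma 2.3, $\varphi_k(Tx)\ge(1-\kappa_{k+1})\varphi_k(x)$ on $C$. Hence the functions $u_k(j)=\varphi_k(x_j)$ satisfy
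$$u_k\ge0,\qquad u_k\ge(1-\kappa_{k+1})\Pi u_k,\qquad u_{k+1}\ge u_k-5Y_k . \tag{3.4}$$
Since $\varphi_0(x_0)=1$, we also have $u_0(n)\ge\pi_{n0}+(1-\kappa_1)\Pi u_0(n)$. By (3.1) and induction, $u_0\ge Y_1$.

*Step 3. A lower bound for $u_k$.* Let $b_k(j)$ be the probability that the chain started at $j$ does **not** visit $S_{k-1},\dots,S_0$ in this order. Visits at equal times, including time $0$, are allowed, and $b_0=0$. Then
$$b_{k+1}(j)=\begin{cases}b_k(j),& j\in S_k,\\ \pi_{j0}+\Pi b_{k+1}(j),& j\notin S_k.\end{cases}$$
Put $\gamma_k=6\sum_{i<k}\eta_i$. We claim that
$$Y_{k+1}-u_k\le\gamma_k+b_k. \tag{3.5}$$
For $k=0$ this was shown in Step 2. Assume it for $k$, and put $D=Y_{k+2}-u_{k+1}$. We prove $D(j)\le\gamma_{k+1}+b_{k+1}(j)$ by induction on $j$.

If $j\in S_k$, then (3.4) gives
$$D(j)\le Y_{k+1}(j)+\eta_k-u_k(j)+5\eta_k\le\gamma_{k+1}+b_k(j)=\gamma_{k+1}+b_{k+1}(j).$$
If $j\notin S_k$, then (3.1), (3.4) and the bound at smaller states give
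$$D(j)\le\pi_{j0}+(1-\kappa_{k+2})\Pi D(j)\le\pi_{j0}+\gamma_{k+1}+\Pi b_{k+1}(j)=\gamma_{k+1}+b_{k+1}(j).$$
This proves (3.5).

*Step 4. The outputs.* Fix $k\ge1$, and write $n=n_k$ and $\sigma=\sigma_{B_k}$. Iterate the second inequality of (3.4), with index $k+1$, until the chain enters $B_k$. Since a finite $\sigma$ is less than $n$, (3.2) yields
$$u_{k+1}(n)\ge\mathbb E_n\big[(1-\kappa_{k+2})^\sigma u_{k+1}(Z_\sigma);\,\sigma<\infty\big]\ge\tfrac12\,\mathbb E_n\big[u_{k+1}(Z_\sigma);\,\sigma<\infty\big]. \tag{3.6}$$
If $G_k$ occurs and $L-\sigma\ge M_{k-1}$, then from time $\sigma$ onwards the chain visits $S_{k-1},\dots,S_0$ in order. Moreover, (3.2) gives $\mathbb P_j(L<M_{k-1})\le2Y_k(j)$ for every $j$. By the strong Markov property,
$$\mathbb E_n[b_k(Z_\sigma);\,\sigma<\infty]\le\mathbb P_n(G_k^c)+2\,\mathbb E_n[Y_k(Z_\sigma);\,\sigma<\infty].$$
By (3.4) and (3.5) we have $u_{k+1}\ge Y_{k+1}-5Y_k-\gamma_k-b_k$. Using (3.3) and the definition of $B_k$, we obtain
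$$\begin{aligned}\mathbb E_n[u_{k+1}(Z_\sigma);\,\sigma<\infty]&\ge\mathbb E_n[(Y_{k+1}-7Y_k)(Z_\sigma);\,\sigma<\infty]-\gamma_k-\mathbb P_n(G_k^c)\\&\ge\delta^2-\frac{6\delta^2}{16}-\frac{\delta^2}{16}>\frac{\delta^2}2 .\end{aligned}$$
Together with (3.6) and $c_{k+1}\ge\frac25$, this gives
$$\langle x_{n_k},w_{k+1}\rangle\ge\delta^2/10\qquad(k\ge1).$$
Since $w_k\rightharpoonup0$, the sequence $\{x_{n_k}\}$ cannot converge strongly. This contradicts convergence of the scheme on $\ell^2$. ∎

**Conclusion 3.4.** *Assume* (II), *and let $X$ be non-smooth. There is a non-expansive self-mapping of the triangle $\Delta$ of Lemma 2.4 for which the outputs starting at $x_0=(0,1)$ do not converge.*

*Proof.* *Step 1. Choice of scales.* For $k\ge1$ put $\delta_k=2^{-k-5}$. Let $\lambda_k$ be the number $\kappa$ that (II) provides for $\delta_k$. We choose $\kappa_k$ and $n_k$ recursively, starting from $\kappa_0=1$ and $n_0=1$, and we write $B_k=B(\delta_k,\lambda_k,\kappa_{k+1})$.

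At stage $k\ge1$, first choose $\kappa_k>0$ with
$$\kappa_k\le\min\Big\{\frac{\kappa_{k-1}}2,\ \frac{\delta_k^2\lambda_k}8,\ \frac1{32\,n_{k-1}}\Big\}. \tag{3.7}$$
The sets $B_1,\dots,B_{k-1}$ are now determined, and $\kappa_{i+1}<\lambda_i$ for $1\le i<k$. By (II) and Fact 1, we can choose $n_k\in N$ with $n_k>n_{k-1}$ and
$$H_{n_k}(B_i)<2\delta_i\quad(1\le i<k),\qquad Y_k(n_k)<2^{-k}. \tag{3.8}$$

*Step 2. The mapping.* Put $a_k=2^{-k}$, and let $i_k\in\{0,1\}$ be the parity of $k$. Define
$$T=\sum_{k\ge0}\varepsilon_kR_{a_k,i_k}.$$
By Lemma 2.4, $T$ is a non-expansive self-mapping of $\Delta$. Write $x_n=(s_n,y_n)$.

The convex function $(y-a_k)_+$ is not increased by any $R_{a_l,i_l}$, and it vanishes on the range of $R_{a_l,i_l}$ when $l\ge k$. So Fact 2 applies with $\kappa=\kappa_k$, and
$$y_j\le a_k+Y_k(j)\qquad(j\ge1,\ k\ge0). \tag{3.9}$$
Induction in (1.2) gives $x_n=x_0+\mathbb E_n\sum_{t=1}^L(Tx_{Z_t}-x_{Z_t})$. Setting
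$$m_k(n)=\varepsilon_k\,\mathbb E_n\sum_{t=1}^L(y_{Z_t}-a_k)_+ ,$$
we obtain
$$\sum_{k\ge0}m_k(n)=1-y_n,\qquad s_n=\sum_{k\text{ odd}}m_k(n). \tag{3.10}$$
In particular $0\le m_k\le1$. Also $m_0=0$, because $a_0=1$.

*Step 3. An upper bound for $m_k$.* Let $k\ge1$, and suppose that $j\notin B_k$ and $y_j>a_k$. By (3.9) with index $k+1$, we have $Y_{k+1}(j)>2^{-k-1}\ge2\delta_k$. Since $j\notin B_k$, it follows that $7Y_{\lambda_k}(j)>\delta_k$. Thus
$$(y_j-a_k)_+\le7Y_{\lambda_k}(j)/\delta_k\qquad\text{for all }j\notin B_k .$$
Split the sum defining $m_k(n)$ at $\sigma=\sigma_{B_k}$.

* By Fact 3, the times $t<\sigma$ contribute at most $7\varepsilon_k/(\delta_k\lambda_k)$.
* The time $t=\sigma$ contributes at most $\varepsilon_k$.
* The later times contribute $\mathbb E_n[m_k(Z_\sigma);\,\sigma<\infty]\le H_n(B_k)$.

By (3.7), therefore,
$$m_k(n)\le\frac{8\kappa_k}{\delta_k\lambda_k}+H_n(B_k)\le\delta_k+H_n(B_k). \tag{3.11}$$

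*Step 4. The outputs.* From (3.7), (3.8), (3.9) and (3.11) we get
$$\sum_{i<k}m_i(n_k)\le3\sum_{i\ge1}\delta_i=\frac3{32},\qquad \sum_{i>k}m_i(n_k)\le\kappa_{k+1}n_k\le\frac1{32},\qquad y_{n_k}\le2^{1-k}.$$
By (3.10), $s_{n_k}\le\frac18$ for even $k$, while $s_{n_k}\ge\frac78-2^{1-k}$ for odd $k$. The outputs do not converge. ∎

*Proof of Theorem 3.1.* By Conclusion 3.3, statement (II) holds. Conclusion 3.4 then provides the required mapping. ∎

**Corollary 3.5.**

(i) *No prescribed scheme converges on a non-smooth Banach space that contains an isometric copy of $\ell^2$.*

(ii) *For each $\epsilon>0$, this applies to the uniformly convex space $\mathbb R\times\ell^2$ with the norm*
$$\|(s,y)\|=\big(s^2+\|y\|_2^2\big)^{1/2}+\epsilon\|y\|_2 .$$

(iii) *Let $E$ be finite-dimensional. Some prescribed scheme converges on $\ell^2\oplus_2E$ if and only if $E$ is smooth.*

*Proof.* A scheme that converges on a space converges on its closed subspaces. So (i) follows from Theorem 3.1.

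In (ii), the norm is the sum of a Hilbert norm and a continuous seminorm, so it is uniformly convex. It is not differentiable at $(1,0)$, and on $\{0\}\times\ell^2$ it is a multiple of the Hilbert norm.

In (iii), necessity follows from (i). If $E$ is smooth, it is uniformly smooth by compactness. Then so is $\ell^2\oplus_2E$, and Lemma 2.1 applies. ∎

We now let the coefficients depend on computed distances. The next method stores some earlier iterates $a^n_1,a^n_2,\dots$, all but finitely many of which equal $x_n$.

**Theorem 3.6.** *Let $C$ be a closed convex subset of a uniformly convex Banach space $X$. Let $T:C\to C$ be continuous and quasi-non-expansive, for example non-expansive with a fixed point. Take $x_0\in C$ and put $a_j^0=x_0$ for all $j\ge1$. If $Tx_n=x_n$, stop. Otherwise set*
$$\begin{cases}j_n=\min\{j\ge1:\ \|Tx_n-a_j^n\|>2^{-j}\},\\[2pt] x_{n+1}=\tfrac12\big(a^n_{j_n}+Tx_n\big),\\[2pt] a_j^{n+1}=a_j^n\ \ (j<j_n),\qquad a_j^{n+1}=x_{n+1}\ \ (j\ge j_n).\end{cases} \tag{3.12}$$
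*Then the method either stops at a fixed point of $T$ or converges strongly to one.*

*Proof.* Assume that the method does not stop. Since $a_j^n=x_n$ for large $j$, the index $j_n$ exists. Fix $z\in Fix(T)$ and put $R=\|x_0-z\|$. We claim that, for all $n$,
$$R\ge\|a_1^n-z\|\ge\|a_2^n-z\|\ge\cdots,\qquad \|a_i^n-a_j^n\|\le2^{-j}\quad(i\ge j). \tag{3.13}$$
This is clear for $n=0$. Assume it for $n$. Then
$$\|Tx_n-z\|\le\|x_n-z\|\le\|a^n_{j_n}-z\|,$$
so $\|x_{n+1}-z\|\le\|a^n_{j_n}-z\|$. This preserves the first property. For $j<j_n$, both $Tx_n$ and $a^n_{j_n}$ lie in the closed ball of radius $2^{-j}$ about $a_j^n$. So does their midpoint, which preserves the second property.

Suppose that $j_n=j$, and put $\rho=\|a^n_j-z\|$. The points $a_j^n$ and $Tx_n$ lie within $\rho$ of $z$ and are more than $2^{-j}$ apart. Hence $2^{-j-1}<\rho\le R$, and uniform convexity gives
$$\|a_j^{n+1}-z\|\le\|a_j^n-z\|-2^{-j-1}\delta_X(2^{-j}/R). \tag{3.14}$$
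If some value occurs infinitely often in $\{j_n\}$, let $j$ be the least such value. From some time on, $a_j^n$ changes only when $j_n=j$. Then (3.14) makes $\|a^n_j-z\|$ negative, which is impossible. Therefore $j_n\to\infty$.

Consequently, for each $j$, the point $a_j^n$ is eventually equal to some $a_j$. For large $n$ we have $\|x_n-a_j\|\le2^{-j}$ by (3.13), and $\|Tx_n-a_j\|\le2^{-j}$ because $j_n>j$. So $\{x_n\}$ is a Cauchy sequence and $\|x_n-Tx_n\|\to0$. By continuity, its limit is a fixed point. ∎

Uniform convexity can be removed at the price of a search. Enumerate once and for all, as $W_0=I,W_1,W_2,\dots$, the formal expressions obtained from $I$ by finitely many of the operations
$$W\mapsto TW,\qquad (W,W')\mapsto\tfrac12(W+W').$$
For $n\ge1$ put $q_0^n=x_0$. For $j=1,\dots,n$ put $q_j^n=W_iq_{j-1}^n$, where $i$ is the least index in $\{0,\dots,n\}$ satisfying
$$\max_{0\le l\le n}\|W_lW_iq^n_{j-1}-W_iq^n_{j-1}\|\le2^{-j}. \tag{3.15}$$
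If there is no such index, take $i=0$. The $n$-th output is $p_n=q_n^n$.

Each output needs finitely many evaluations of $T$. Every point used is a convex combination of $x_0$ and earlier values of $T$, so the method has the form (1.2) with adaptive coefficients.

**Theorem 3.7.** *Let $C$ be a nonempty closed convex subset of any Banach space $X$, and let $T:C\to C$ be non-expansive. The following are equivalent.*

(a) *Every nonempty closed convex $T$-invariant subset of $C$ contains a fixed point.*

(b) *For every $x_0\in C$, the sequence $\{p_n\}$ converges strongly to a fixed point.*

(c) *For every $x_0\in C$, some choice of coefficients and outputs in* (1.2) *gives strong convergence to a fixed point.*

*They hold if $X$ has the fixed point property and either $C$ is bounded or $Fix(T)\ne\emptyset$.*

*Proof.* Clearly (b) implies (c). An iteration (1.2) that starts in a closed convex invariant set stays there, so (c) implies (a).

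Assume (a), and put $O(x)=\{W_ix:i\ge0\}$. This set is closed under $T$ and under midpoints, so its closure is convex and $T$-invariant. Moreover, $O(y)\subset O(x)$ whenever $y\in O(x)$. Each $W_l$ is non-expansive and fixes $Fix(T)$ pointwise. Hence
$$\sup_l\|W_ly-y\|\le2\|y-z\|\qquad(y\in C,\ z\in Fix(T)).$$
By (a), the closure of $O(x)$ contains a fixed point. So for each $x\in C$ and $j\ge1$ there is a least index $i(x,j)$ such that $y=W_{i(x,j)}x$ satisfies
$$\sup_l\|W_ly-y\|\le2^{-j}.$$

Define $q_0=x_0$ and $q_j=W_{i(q_{j-1},j)}q_{j-1}$. We claim that, for each $j$, we have $q_j^n=q_j$ for all large $n$. This is trivial for $j=0$. Suppose that it holds for $j-1$. For large $n$, the index $i(q_{j-1},j)$ passes the test (3.15). Each of the finitely many smaller indices violates the bound for some $l$, so it fails the test once $n\ge l$. This proves the claim.

Fix $j\ge1$. For large $n$, both $p_n$ and $Tp_n$ belong to $O(q_j)$, which lies within distance $2^{-j}$ of $q_j$. Thus $\{p_n\}$ is a Cauchy sequence and $\|p_n-Tp_n\|\to0$. This gives (b).

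Finally, suppose that $X$ has the fixed point property. If $C$ is bounded, (a) is immediate. If $z\in Fix(T)$, intersect the given invariant set with a sufficiently large closed ball about $z$. The intersection is nonempty, bounded, closed, convex and invariant, so it contains a fixed point. ∎

**Remark 3.8.** By Lemma 2.2, the last assertion of Theorem 3.7 applies to reflexive spaces with normal structure and, granting [21], to all reflexive spaces. No other statement in this paper depends on [21].

**Remark 3.9.** Theorem 3.1 concerns convex coefficients fixed in advance. It makes no assertion about extrapolation with negative coefficients, or about spaces that are smooth but not uniformly smooth. Method (3.12) uses one evaluation of $T$ per step, whereas (3.15) is an exhaustive search. We claim no convergence rate for either method, and no minimum norm property of the limits.

## 4. Application

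We return to the common solution problem of [1]. Let $S:C\to C$ be non-expansive, let $A:C\to X$, and let $Q$ be a non-expansive retraction of $X$ onto $C$. Suppose that $I-\lambda A$ is non-expansive for some $\lambda>0$, and put
$$V=Q(I-\lambda A),\qquad \Omega=Fix(V)\cap Fix(S).$$
In Hilbert space with $Q=P_C$, the set $Fix(V)$ is the solution set $VI(C,A)$ of the variational inequality. The assumption on $I-\lambda A$ then holds if $A$ is $\alpha$-inverse-strongly monotone and $\lambda\le2\alpha$.

**Theorem 4.1.** *Let $X$ be reflexive and strictly convex, let $\Omega\ne\emptyset$, and put $T=\frac12(S+V)$. Then the outputs $p_n$ of* (3.15) *converge strongly to a point of $\Omega$. If $X$ is uniformly convex, method* (3.12) *stops at, or converges strongly to, a point of $\Omega$.*

*Proof.* We first recall the argument of [19] that $Fix(T)=\Omega$. Let $z\in\Omega$ and $x=Tx$. The points $Sx$ and $Vx$ lie in the ball of radius $\|x-z\|$ about $z$, and their midpoint $x$ lies on its boundary. Strict convexity gives $Sx=Vx=x$. The reverse inclusion is clear.

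Now let $K\subset C$ be nonempty, closed, convex and $T$-invariant. It has a unique point $p$ nearest to $z$. Since $\|Tp-z\|\le\|p-z\|$, we have $Tp=p$. So condition (a) of Theorem 3.7 holds. Theorems 3.7 and 3.6 give the two assertions. ∎

The damped method of [1] does not have this range of validity, even when $A=0$.

**Corollary 4.2.** *Let $\beta\in(0,1)$, and let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Every non-smooth Banach space contains a triangle with vertex $0$, and a non-expansive self-mapping $T$ of it, for which* (1.1) *with $x_0=0$ does not converge.*

*Proof.* The recursion $x_{n+1}=\beta x_n+(1-\beta)T(\alpha_nx_0+(1-\alpha_n)x_n)$ defines a prescribed scheme. After translating $x_0$ to the origin, it becomes (1.1). By [1, Theorem 3.1] with $A=0$, it converges on $\ell^2$. Apply Theorem 3.1 and translate the starting vertex to the origin. ∎

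## References

1. Y. Yao, Y.-C. Liou and P.-X. Yang, Coupling extra-gradient methods with KM's methods for variational inequalities and fixed points, *Taiwanese J. Math.*, **16** (2012), 1329-1343.
2. A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81-86.
3. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.
4. H. H. Bauschke, E. Matoušková and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.*, **56** (2004), 715-738.
5. H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.
6. *FISTA converges only weakly*, arXiv:2612.10287, 2026.
7. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
8. R. I. Boţ, E. R. Csetnek and D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, *Optim. Methods Softw.*, **34** (2019), 489-514.
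9. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287-292.
10. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641-3645.
11. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240-256.
12. J. P. Contreras and R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, *Math. Program.*, **199** (2023), 343-374.
13. E. Kopecká and S. Reich, Nonexpansive retracts in Banach spaces, *Banach Center Publ.*, **77** (2007), 161-174.
14. R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757-772.
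15. C. Dellacherie, *Capacités et processus stochastiques*, Springer, Berlin, 1972.
16. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248-264.
17. S. He, H.-K. Xu, Q.-L. Dong and N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, arXiv:2505.10807, 2025.
18. S. Matsushita and W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, *Appl. Math. Comput.*, **196** (2008), 422-425.
19. R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.*, **179** (1973), 251-262.
20. W. A. Kirk, A fixed point theorem for mappings which do not increase distances, *Amer. Math. Monthly*, **72** (1965), 1004-1006.
21. OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, github.com/openai/math, September 2026.
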